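# Tractability of Combined Qualitative Constraint Networks without Minimality

Claude

*Autonomous unpublished manuscript*

## Abstract

The slicing theorem of Cohen-Solal, Bouzid and Niveau shows that the algebraic closure decides a dissociable combination of qualitative subclasses, provided in particular that each of them is *minimal*. We prove a theorem that contains it and does not require minimality. For complete loose integrations of ordinary formalisms, we deduce an equivalence: a dissociable product of basic subclasses, closed under projection and containing the universal relation, is algebraically tractable if and only if each factor is. If all factors but one are algebraically tractable, the product has the complexity of the remaining factor, whatever it is. Finally, we show that algebraic tractability is undecidable when dissociability is removed from the slicing theorem, even for two minimal slices.

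## 1 Introduction

A qualitative description often mixes several kinds of information about the same entities, such as their topology and their sizes, or their order at several time scales. Each kind forms a *slice* of the description. One would like to deduce the complexity of the whole from that of the slices.

Cohen-Solal, Bouzid and Niveau (2026), cited below as CBN, answer this question with their *slicing theorem*. It requires each slice to be minimal: every basic relation that survives the algebraic closure must occur in a solution. This is much stronger than tractability.

**Example 1.** The algebraic closure decides the point algebra $\mathrm{PA}$ (Vilain, Kautz & van Beek, 1989). Yet it does not always detect that $x\le y$ must be strict, so $\mathrm{PA}$ is not minimal. The slicing theorem therefore applies to no subset having $\mathrm{PA}$ as a slice.

We show that one can solve a whole slice at a time, instead of one pair of variables at a time. Under dissociability and a finite condition on relations, any solution of the first slices leaves an algebraically consistent problem in the next one. Our results concern complete formalisms, whose algebraically closed scenarios are satisfiable.

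- **Theorem 6** requires only that these residual problems be decided by the algebraic closure. The slicing theorem is a special case.
- **Theorem 9** treats loose integrations of ordinary formalisms and projection-closed products of basic subclasses containing the universal relation. Of the three conditions of the slicing theorem, it keeps dissociability, drops the condition on relations, and replaces minimality by a necessary and sufficient condition. It also allows one slice that the algebraic closure does not decide.
- **Theorem 15** shows that no decidable condition can replace dissociability and turn the slicing theorem into an equivalence.

Section 2 gives the background. Section 3 proves the general theorem, and Section 4 applies it. Section 5 proves undecidability, and Section 6 discusses limitations.

## 2 Background and Related Work

### 2.1 Qualitative Formalisms

The relations of a finite non-associative algebra are unions of *atoms*. They are equipped with intersection, converse $\bar r$, composition $\circ$, an identity $e$ and a universal relation $\mathcal B$. A *network* $M$ gives a label $M^{xy}$ to each pair of distinct variables, with $M^{yx}=\overline{M^{xy}}$. It is *over* a set of relations if all its labels belong to that set. Throughout, the sets over which networks are taken are closed under converse.

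A network is *closed under composition* if $M^{xz}\subseteq M^{xy}\circ M^{yz}$ for all distinct $x,y,z$. It is *algebraically consistent* if, in addition, no label is empty. A *scenario* is a network labelled by atoms. For a triangle of atoms, one of these inclusions implies all the others.

**Definition 2.** Let $T$ be a set of relations.

- $T$ is *solvable* if every algebraically consistent network over $T$ contains a closed scenario.
- Let $h$ satisfy $h(r)\subseteq r$. The set $T$ is *$h$-minimal* if, for every algebraically consistent $M$ over $T$, each atom of $h(M^{xy})$ labels $xy$ in some closed scenario contained in $M$.
- $T$ is *minimal* if this holds with $h$ the identity.

Satisfiable scenarios are closed. Hence a subclass decided by the algebraic closure is solvable, and a subclass that is minimal in the semantic sense is minimal in the above sense.

### 2.2 Combined Formalisms

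We use the framework of CBN. A *multi-algebra* is a product $\mathcal A_1\times\dots\times\mathcal A_m$ with *projections* $\Rsh_i^j\colon\mathcal A_i\to\mathcal A_j$, which preserve unions and converse. The other operations act componentwise. We write $R_i$, $N_i$ and $\mathcal S_i$ for the $i$-th slice of a relation, a network and a subset.

A relation $R$ is *basic* if its components are atoms. It is *closed under projection* if $R_j\subseteq{\Rsh_i^j}R_i$ for all $i\ne j$, and *$\Rsh$-consistent* if moreover no component is empty. The largest refinement of $R$ closed under projection is written ${\Rsh}R$.

A network is *closed* if it is closed under composition and under projection. It is *trivially inconsistent* if some component of a label is empty, and *algebraically consistent* if it is closed and not trivially inconsistent. Its *algebraic closure* is its largest closed refinement.

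A *sequential formalism* interprets the relations on a universe, so that the operations are sound and each relation is interpreted as the union of its basic relations. It is *complete* if its closed scenarios are satisfiable. In that case a network is satisfiable exactly when it contains a closed scenario.

A subset $\mathcal S$ is:

- a *subclass* if it is closed under $\circ$, $\cap$ and converse, and *basic* if it contains all basic relations;
- *$\circ\cap$-closed* if $(R\circ R')\cap R''\in\mathcal S$ for all $R,R',R''\in\mathcal S$;
- *$\Rsh$-closed* if ${\Rsh}R\in\mathcal S$ for all $R\in\mathcal S$;
- *atomizable* if each of its satisfiable relations contains a satisfiable basic relation of $\mathcal S$;
- *dissociable* if closing any network over $\mathcal S$ under projection, and then under composition, gives an algebraically consistent or a trivially inconsistent network;
- *algebraically tractable* if a network over $\mathcal S$ is satisfiable whenever its algebraic closure is not trivially inconsistent.

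For our counterexamples, we use the following *free interpretation*. Suppose that $E=(e_1,\dots,e_m)$ is basic and closed under projection. Take as universe the disjoint union of all finite closed scenarios, and label the diagonal by $E$. Interpret $R$ as the set of labelled pairs whose label refines $R$. The operations are sound because the scenarios are closed, and the formalism is complete by construction.

### 2.3 Known Tractability Results

**Slicing theorem (CBN).** *Let $\mathcal S$ be a $\circ\cap$-closed atomizable subset of a complete sequential formalism. Assume that (D1) its slices are minimal, (D2) it is dissociable, and (D3) its $\Rsh$-consistent relations are satisfiable. Then the algebraically consistent networks over $\mathcal S$ are satisfiable.*

We use three further results of CBN.

- **(K1)** A $\Rsh$-closed, $\circ\cap$-closed subset is algebraically tractable if its algebraically consistent networks are satisfiable.
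- **(K2)** A $\Rsh$-closed, $\Rsh$-distributive subclass is dissociable. *Distributive* means that ${\Rsh_i^j}r\star{\Rsh_i^j}r'\subseteq{\Rsh_i^j}(r\star r')$ for $\star\in\{\circ,\cap\}$ and all $r,r'\in\mathcal S_i$ with $r\star r'\neq\varnothing$.
- **(K3)** The slices of a *tree multi-algebra* can be numbered so that each $i>1$ has a parent $j(i)<i$, and a basic $B$ is closed under projection exactly when $B_{j(i)}\subseteq{\Rsh_i^{j(i)}}B_i$ for all $i>1$. A *tree weakening* enlarges only the other projections. It preserves this characterization, the solutions and completeness. Algebraic tractability for the weakening implies it for the original formalism.

CBN also prove a refinement theorem, which reduces a subset to one already known to be tractable. Our results enlarge the supply of such targets. Later work applies the framework to multi-scale and spatio-temporal reasoning and makes its hypotheses easier to check (Cohen-Solal, 2026a, 2026b, 2026c). The slicing theorem used in (2026b) still assumes minimality.

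The proof of Lemma 4 adapts the pair-by-pair argument of CBN. We recall the idea of restricting its choices by a refinement $h$ from their conference paper (2017). Solving slices separately after a joint propagation is the *separability* of Li and Cohn (2012). Choosing values from the root of a tree downwards goes back to Freuder (1982).

Bodirsky and Knäuer (2023) proved it undecidable whether path consistency solves the network satisfaction problem of a finite relation algebra. Their proof relies on representability and on an algebra whose satisfiability problem is undecidable. In Section 5 the formalisms are complete, so satisfiability is always in NP.

## 3 Tractability of the Satisfiability Decision without Minimality

In this section, $\mathcal S$ is a $\circ\cap$-closed dissociable subset of a complete sequential formalism. We denote by $\Gamma$ the set of its $\Rsh$-consistent basic relations. This set is closed under converse.

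### 3.1 Prefixes and Fibres

We first describe what remains of a slice once the preceding ones have been chosen.

**Definition 3.** A *$k$-prefix* is the tuple of the first $k$ components of a member of $\Gamma$. The only $0$-prefix is the empty tuple. A $k$-prefix $\beta$ *fits* $R$ if $\beta_i\subseteq R_i$ for all $i\le k$. If so, and if $k<m$, the *fibre* of $R$ over $\beta$ is
$$R[\beta]=\bigcup\{b\subseteq R_{k+1}\mid (\beta,b)\text{ is a }(k+1)\text{-prefix}\}.$$
The *fibre class* $T_{k+1}$ is the set of these fibres, for $R\in\mathcal S$ $\Rsh$-consistent.

A *$k$-scenario* of a network $N$ is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of closed scenarios $\sigma_i\subseteq N_i$ such that each $\sigma^{xy}=(\sigma_1^{xy},\dots,\sigma_k^{xy})$ is a $k$-prefix. For $k<m$, its *fibre network* $N[\sigma]$ has the labels $N^{xy}[\sigma^{xy}]$.

Fix $p\in\{0,\dots,m\}$ and, for each $i>p$, a function $h_i$ with $h_i(r)\subseteq r$. The following condition involves only finitely many relations.

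> **(P)** Whenever $k\le p$ and a $k$-prefix $\beta$ fits a $\Rsh$-consistent $R\in\mathcal S$, some $B\in\Gamma$ with $B\subseteq R$ begins with $\beta$ and satisfies $B_i\subseteq h_i(R_i)$ for all $i>p$.

When $p=0$ and the $h_i$ are identities, (P) follows from (D3) and atomizability. In Section 4 we will see that (P) is often automatic with $p=m$.

### 3.2 Inheriting Tractability from Fibres

The first lemma completes a $k$-scenario one pair at a time.

**Lemma 4.** *Assume (P). Let $N$ be an algebraically consistent network over $\mathcal S$, and let $\sigma$ be a $k$-scenario of $N$ with $k\le p$. Let $B\in\Gamma$ begin with $\sigma^{xy}$ and satisfy $B\subseteq N^{xy}$. Suppose that one of the following holds:*

1. *$N$ has three variables;*
2. *$k=p$ and, for each $i>p$, $\mathcal S_i$ is $h_i$-minimal and $B_i\subseteq h_i(N_i^{xy})$.*

*Then $N$ contains a closed scenario over $\Gamma$ that extends $\sigma$ and labels $xy$ by $B$.*

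*Proof.* Let $N'$ be $N$ with $xy$ relabelled by $B$. It is over $\mathcal S$ and closed under projection. We claim that each slice $N'_i$ contains a closed scenario.

For $i\le k$, take $\sigma_i$. For $i>k$ in case 1, let $z$ be the third variable. The inclusion $B_i\subseteq N_i^{xz}\circ N_i^{zy}$ is witnessed by two atoms, which form a closed scenario with $B_i$. For $i>k$ in case 2, use $h_i$-minimality.

The composition closure $N''$ of $N'$ still contains these scenarios, so it is not trivially inconsistent. By dissociability it is algebraically consistent. It is over $\mathcal S$, it labels $xy$ by $B$, and $\sigma$ is a $k$-scenario of it.

If some pair has not been treated, (P) provides a member of $\Gamma$ below its label in $N''$ that satisfies the hypotheses of the lemma. We repeat the operation with this pair. A treated pair keeps its label, since an atom cannot shrink without becoming empty. We end with the required scenario. ∎

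Case 1 makes no assumption on the slices. Since closure under composition is a property of triangles, this case suffices for the key step.

**Lemma 5.** *Assume (P). Let $N$ be an algebraically consistent network over $\mathcal S$, and let $\sigma$ be any $k$-scenario of $N$ with $k<p$. Then $N[\sigma]$ is an algebraically consistent network over $T_{k+1}$.*

*Proof.* Put $M=N[\sigma]$. It is a network because $\Gamma$ is closed under converse. By (P), each $\sigma^{xy}$ begins some $B\in\Gamma$ with $B\subseteq N^{xy}$. Then $B_{k+1}\subseteq M^{xy}$, so no label is empty.

Let $x,y,z$ be distinct and let $b$ be an atom of $M^{xz}$. The $(k+1)$-prefix $(\sigma^{xz},b)$ fits $N^{xz}$. By (P), it begins some $B\in\Gamma$ with $B\subseteq N^{xz}$. Apply case 1 of Lemma 4 to the restrictions of $N$ and $\sigma$ to $\{x,y,z\}$.

We obtain $B',B''\in\Gamma$ with $B'\subseteq N^{xy}$, $B''\subseteq N^{yz}$ and $B\subseteq B'\circ B''$, where $B'$ begins with $\sigma^{xy}$ and $B''$ begins with $\sigma^{yz}$. Therefore
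$$b\subseteq B'_{k+1}\circ B''_{k+1}\subseteq M^{xy}\circ M^{yz}.\qquad∎$$

**Theorem 6 (Fibred slicing theorem).** *Let $\mathcal S$ be a $\circ\cap$-closed dissociable subset of a complete sequential formalism, and let $0\le p\le m$. Assume that:*

- *(P) holds;*
- *the fibre classes $T_2,\dots,T_p$ are solvable;*
- *$\mathcal S_i$ is $h_i$-minimal for each $i>p$.*

*Let $N$ be an algebraically consistent network over $\mathcal S$.*

1. *If $p\ge1$, every $1$-scenario of $N$ extends to a satisfiable scenario contained in $N$.*
2. *If $p=0$ or $T_1$ is solvable, then $N$ is satisfiable. In that case, $\mathcal S$ is algebraically tractable as soon as it is $\Rsh$-closed.*

*Proof.* Let $\sigma$ be a $k$-scenario with $k<p$, and suppose that $T_{k+1}$ is solvable. By Lemma 5, $N[\sigma]$ contains a closed scenario. Appending it to $\sigma$ gives a $(k+1)$-scenario.

We thus reach a $p$-scenario, starting from the given $1$-scenario in the first statement and from the empty tuple in the second. Condition (P) and case 2 of Lemma 4 extend it to a closed scenario contained in $N$. This scenario is satisfiable by completeness. The last assertion follows from (K1). ∎

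Taking $p=0$ and identities for the $h_i$ gives the slicing theorem. Taking $p=m$ removes every minimality assumption.

## 4 Properties to Apply the Tractability Result

We now verify (P) and identify the fibres in two families of combinations.

### 4.1 Loose Integrations

Call a formalism $\mathcal F_i=(\mathcal A_i,\mathcal U,\varphi_i)$ *ordinary* if its atoms have non-empty interpretations that partition $\mathcal U\times\mathcal U$, and its identity is an atom whose interpretation contains the diagonal. The point algebra, $\mathrm{RCC}_8$ and the comparison of sizes are ordinary.

Atoms $b$ of $\mathcal A_i$ and $c$ of $\mathcal A_j$ are *compatible* if $\varphi_i(b)\cap\varphi_j(c)\ne\varnothing$. The *loose integration* of $\mathcal F_1,\dots,\mathcal F_m$ interprets $R$ as $\bigcap_i\varphi_i(R_i)$. Its projection ${\Rsh_i^j}b$ is the union of the atoms compatible with $b$.

In this subsection we make the following assumption.

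> **(L)** The formalism is a complete loose integration of ordinary formalisms. The subset $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_m$ is $\Rsh$-closed and dissociable, and each $\mathcal S_i$ is a basic subclass containing $\mathcal B_i$.

For non-empty $r\in\mathcal S_i$, let $F_i(r)$ have $i$-th component $r$ and $j$-th component ${\Rsh_i^j}r$ for $j\ne i$. Since the formalisms are ordinary, $F_i(r)$ is the componentwise union of the satisfiable basic relations $B$ with $B_i\subseteq r$. It is therefore $\Rsh$-consistent.

It follows that $F_i(r)$ is the projection closure of $(\mathcal B_1,\dots,r,\dots,\mathcal B_m)$. Hence $F_i(r)\in\mathcal S$, and ${\Rsh_i^j}r\in\mathcal S_j$.

**Lemma 7.** *If $R,R'\in\mathcal S$ are $\Rsh$-consistent and $R\cap R'$ has no empty component, then $R\cap R'$ is $\Rsh$-consistent.*

*Proof.* The basic relation $E=(e_1,\dots,e_m)$ is satisfiable, hence $\Rsh$-consistent. Consider the network with $N^{xz}=R$, $N^{xy}=R'$ and $N^{yz}=E$. Its composition closure labels both $xz$ and $xy$ by $R\cap R'$, and $yz$ by $E$. It is not trivially inconsistent, so dissociability gives the result. ∎

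**Lemma 8.** *Let $R\in\mathcal S$ be $\Rsh$-consistent, and let $b_1,\dots,b_k$ be pairwise compatible atoms with $b_i\subseteq R_i$. Some $B\in\Gamma$ with $B\subseteq R$ begins with $b_1,\dots,b_k$. Consequently (P) holds with $p=m$, and $T_i\subseteq\mathcal S_i$ for all $i$.*

*Proof.* Put $R^0=R$ and $R^i=R^{i-1}\cap F_i(b_i)$. For $i>k$, the atom $b_i$ is chosen freely in $R^{i-1}_i$. We show by induction that $R^i$ is a $\Rsh$-consistent member of $\mathcal S$ whose $j$-th component contains $b_j$ for all $j\le\max(i,k)$.

For $j\ne i$, we have $b_i\subseteq R^{i-1}_i\subseteq{\Rsh_j^i}R^{i-1}_j$. So some atom of $R^{i-1}_j$ is compatible with $b_i$, and $R^i_j\neq\varnothing$. By Lemma 7, $R^i$ is $\Rsh$-consistent.

The components of index $j\le i$ are non-empty and contained in $b_j$, so they equal $b_j$. For $i<j\le k$, the atom $b_j$ survives because it is compatible with $b_i$. This completes the induction, and we take $B=R^m$.

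The atoms of a prefix are pairwise compatible, so (P) follows. Moreover, for an $(i-1)$-prefix $\beta$ fitting $R$, we obtain
$$R[\beta]=R_i\cap\bigcap_{j<i}{\Rsh_j^i}\beta_j\in\mathcal S_i.\qquad∎$$

**Theorem 9 (Exact slicing theorem).** *Assume (L).*

1. *$\mathcal S$ is algebraically tractable if and only if each $\mathcal S_i$ is algebraically tractable for $\mathcal F_i$.*
2. *Suppose only that $\mathcal S_2,\dots,\mathcal S_m$ are algebraically tractable. A network over $\mathcal S$ is satisfiable if and only if its algebraic closure is not trivially inconsistent and has a satisfiable first slice. The satisfiability problems of $\mathcal S$ and $\mathcal S_1$ are then polynomially equivalent.*

*Proof.* We begin with the second statement. The condition is clearly necessary. Conversely, the closure is over $\mathcal S$, and a solution of its first slice yields a closed scenario of that slice. Every atom of $\mathcal A_1$ is a $1$-prefix, so this is a $1$-scenario. The classes $T_i\subseteq\mathcal S_i$ are solvable for $i\ge2$. Theorem 6 with $p=m$ gives a solution.

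This reduces $\mathcal S$ to $\mathcal S_1$. In the other direction, a network $M$ over $\mathcal S_1$ has the same solutions as $(M,\mathcal B_2,\dots,\mathcal B_m)$.

The "if" part of the first statement follows from the second statement. For the "only if" part, it suffices by symmetry to consider $\mathcal S_1$. Let $M$ be algebraically consistent over $\mathcal S_1$, and put $N^{xy}=F_1(M^{xy})$. This network is over $\mathcal S$ and its labels are $\Rsh$-consistent. We show that it is closed under composition.

Let $x,y,z$ be distinct, and let $c$ be an atom of $N_j^{xz}$. There is $B\in\Gamma$ with $B_j=c$ and $B_1\subseteq M^{xz}$. Choose a closed scenario $\sigma_1\subseteq M$ on $\{x,y,z\}$ with $\sigma_1^{xz}=B_1$.

The triangle labelled everywhere by the universal relation is algebraically consistent, and $\sigma_1$ is a $1$-scenario of it. Case 1 of Lemma 4 gives $B',B''\in\Gamma$ with $B\subseteq B'\circ B''$, $B'_1=\sigma_1^{xy}$ and $B''_1=\sigma_1^{yz}$. Then $B'\subseteq N^{xy}$ and $B''\subseteq N^{yz}$, so $c\subseteq N_j^{xy}\circ N_j^{yz}$.

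Thus $N$ is algebraically consistent. If $\mathcal S$ is algebraically tractable, $N$ has a solution, which also satisfies $M$. ∎

No tree structure and no condition (D3) are assumed here.

### 4.2 Tree Multi-algebras

The second family allows weakened projections. We number the slices as in (K3). For $i>1$ and an atom $b$ of $\mathcal A_{j(i)}$, let $\lambda_i(b)$ be the union of the atoms $c$ of $\mathcal A_i$ with $b\subseteq{\Rsh_i^{j(i)}}c$.

**Corollary 10.** *Consider a tree weakening of a complete formalism with a tree multi-algebra. Let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_m$ be a product of basic subclasses. For the weakened projections, assume that $\mathcal S$ is $\Rsh$-distributive and that ${\Rsh_i^j}$ maps $\mathcal S_i$ into $\mathcal S_j$ for all $i\ne j$. Assume also, for some $p\ge1$, that:*

- *for $2\le i\le p$, the subclass $\mathcal S_i$ is solvable and contains every $\lambda_i(b)$;*
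- *for $i>p$, the subclass $\mathcal S_i$ is minimal.*

*Let $N$ be the algebraic closure, for the weakening, of a network over $\mathcal S$. If $N$ is not trivially inconsistent, every closed scenario of $N_1$ extends to a satisfiable scenario of $N$. In particular, $\mathcal S$ is algebraically tractable if $\mathcal S_1$ is solvable.*

*Proof.* Projection closure only takes projections and intersections, so $\mathcal S$ is $\Rsh$-closed. It is dissociable by (K2).

Let $R\in\mathcal S$ be $\Rsh$-consistent. Consider atoms $b_i\subseteq R_i$, for $i\le k$, such that $b_i\subseteq\lambda_i(b_{j(i)})$ for $1<i\le k$. Since $R_{j(i)}\subseteq{\Rsh_i^{j(i)}}R_i$, we can choose the further atoms of $R$ one after the other, keeping this property. By (K3), the result belongs to $\Gamma$.

This proves (P), with identities for the $h_i$. It also shows that the fibres of $R$ are $R_1$ in the first slice and $R_i\cap\lambda_i(\beta_{j(i)})$ in slice $i>1$. Hence $T_i\subseteq\mathcal S_i$ for $i\le p$, and every closed scenario of $N_1$ is a $1$-scenario. Theorem 6 and (K3) conclude. ∎

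With $p=1$ and $\mathcal S_1$ minimal, this is the weakened slicing theorem of CBN. The next example shows that the condition on the $\lambda_i(b)$ cannot be omitted.

**Example 11.** Let $\mathcal A_1$ have the atoms $=$ and $\ne$, with ${\ne}\circ{\ne}=\mathcal B_1$, and let $\mathcal S_1=\mathcal A_1$. This class is solvable: replace every label $\mathcal B_1$ by $\ne$.

Let $G=\{e\}\cup\mathbb Z_3^2$. Give it a product with neutral element $e$, where $a\cdot a=e$ and $a\cdot b=-a-b$ for distinct $a,b\in\mathbb Z_3^2$. The atoms of $\mathcal A_2$ are the elements of $G$ and one more atom $*$, all self-converse. For $a,b\in G$, put
$$a\circ b=a\cdot b,\qquad a\circ *=*\circ a=*,\qquad *\circ *=\mathcal B_2.$$
The atoms, $\varnothing$ and $\mathcal B_2$ form a subclass $\mathcal S_2$. It is solvable. Indeed, in an algebraically consistent network the pairs labelled by an element of $G$ define an equivalence relation, and all other pairs can be given $*$.

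Let $\Rsh_2^1$ map the elements of $G$ to $=$, and $*$ to $\ne$. Let $\Rsh_1^2$ map both atoms to $\mathcal B_2$. With the free interpretation, Corollary 10 with $p=2$ would apply, except that $\lambda_2({=})=G\notin\mathcal S_2$.

Choose distinct $a,b\in\mathbb Z_3^2$, and $c\in\mathbb Z_3^2$ outside $H=\{e,a,b,a\cdot b\}$. On variables $x,y,z,u,v$, label the whole first slice by $=$. In the second slice, label $xy$, $xz$, $yz$, $uv$ by $a$, $b$, $a\cdot b$, $c$, and the other pairs by $\mathcal B_2$. This network is algebraically consistent.

In a closed scenario, all labels of the second slice would lie in $G$. The label $g$ of $xu$ would satisfy $(a\cdot g)\cdot(b\cdot g)=a\cdot b$. For $g\notin H$ this reads $a+b+2g=-a-b$, which gives $g=a\cdot b$, a contradiction. So $g\in H$, and the same holds for the label of $xv$. As $H$ is closed under the product, we would get $c\in H$. The network is therefore unsatisfiable.

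### 4.3 Illustrative Applications

The tractability of the two subsets below was already known by other arguments. Neither satisfies (D1), and we obtain both without any refinement.

**Example 12.** Consider the size-topology combination (Gerevini & Renz, 2002), with sizes as root and the projection from sizes to topology weakened to the universal relation. Take the full $\mathrm{PA}$ for sizes, and for topology the minimal subclass $\mathcal S_{\mathrm{RCA}_8}$ of Long and Li (2015). CBN establish completeness and the required distributivity. Corollary 10 applies with $p=1$. Thus, after a non-trivial algebraic closure, *every* ordering of the sizes allowed by the size slice can be realized.

**Example 13.** Consider $\mathrm{PA}^m$ over totally ordered scales with a complete semantics, such as that of Cohen-Solal (2026a). Take the coarsest scale as root, and keep only the upward conversions between consecutive scales. They send $<$, $=$, $>$ to $\le$, $=$, $\ge$.

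Distributivity over composition is immediate on atoms and passes to unions. For intersection, only the three pairs formed from $\le$, $\ge$, $\ne$ are intersecting and not nested, and each satisfies the inclusion. Corollary 10 applies with $p=m$, although no slice is minimal.

## 5 Undecidability without Dissociability

It remains to ask whether dissociability could also be replaced by an exact condition. We show that no such condition is decidable.

### 5.1 Algebras Defined by Clauses

Fix a finite set of binary predicates. A *state* of a pair $(x,y)$ gives truth values to all $P(x,y)$ and $P(y,x)$. A *box* is a set of states defined by a conjunction of literals, and may be empty. A network of non-empty boxes is the same thing as a partial truth assignment.

A *triangle clause* has three literals, one on each of the pairs $\{x,y\}$, $\{y,z\}$, $\{x,z\}$. It is required for all distinct $x,y,z$. A set $\Phi$ of such clauses is *pure* if no predicate occurs in it with both signs. A partial assignment is *stable* for $\Phi$ if, in every instance of a clause with two false literals, the third literal is true.

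The algebra $\mathcal A_\Phi$ has as atoms the states and an identity $e$. Converse exchanges the two variables. For states $u,v$, the relation $u\circ v$ contains each state $w$ such that the triangle with $u$ on $xy$, $v$ on $yz$ and $w$ on $xz$ satisfies $\Phi$. It contains $e$ exactly when $v=\bar u$. The allowed triangles are invariant under permutation of their vertices, so $\mathcal A_\Phi$ is a non-associative algebra.

**Lemma 14.** *Let $\Phi$ be pure. The set of boxes is $\circ\cap$-closed and minimal in $\mathcal A_\Phi$. A network of non-empty boxes is closed under composition exactly when its partial assignment is stable.*

*Proof.* Complete an assignment *favourably* by giving each unassigned value the sign with which its predicate occurs in $\Phi$ (any value if it does not occur). This makes no new literal of $\Phi$ false.

Let $r,r'$ be non-empty boxes. By completing them favourably, we see that a state $w$ lies in $r\circ r'$ exactly when it satisfies the third literal of every instance whose other two literals are false in $r$ and $r'$. This is a conjunction of literals. Both the $\circ\cap$-closure and the characterization by stability follow.

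For minimality, take a stable assignment, choose any state in one of its boxes, and complete all other pairs favourably. A violated instance would have two literals outside the chosen pair, both false from the start. By stability its third literal was true from the start, a contradiction. ∎

### 5.2 The Reduction

We use the undecidability of universality for linear context-free grammars (Baker & Book, 1974). Simulating a grammar by rules on paths is a classical device in the study of Datalog (Shmueli, 1993).

**Theorem 15.** *It is undecidable whether a given $\Rsh$-closed, $\circ\cap$-closed, atomizable subset of a finite multi-algebra, with its free interpretation, is algebraically tractable. This holds even when $m=2$, both projections are identities, and (D1) and (D3) are satisfied.*

*Proof.* **The language.** Let $L\subseteq\Sigma^*$ be a linear language. It is undecidable whether $\Sigma^+\subseteq L$. Let $d$ be the morphism that doubles each letter, let $\Delta=\Sigma\cup\{\#\}$, and put
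$$L'=\{w\in\Delta^*\mid w\text{ does not have exactly one }\#\}\ \cup\ \#\bigl(\Sigma^*\setminus d(\Sigma^*)\bigr)\ \cup\ \#\,d(L).$$
The words with no cyclic shift in $L'$ are exactly the shifts of the words $\#d(t)$ with $t\notin L$. Hence $\Sigma^+\subseteq L$ if and only if every word of odd length at least $3$ has a shift in $L'$.

The language $L'$ and its quotients $\{w\mid awb\in L'\}$ are effectively linear. By the usual normal form, we can compute productions $A\to aX$ and $A\to Xa$, and a finite set $\Theta$ of triples $(a,X,b)$, such that
$$L'\cap\Delta^{\ge3}=\bigcup_{(a,X,b)\in\Theta}a\,L(X)\,b.$$
Here $a,b$ are letters, $X$ is a letter or a nonterminal, and $L(X)$ is the language generated by $X$.

**The clauses.** The predicates are the letters, two copies $A^1,A^2$ of each nonterminal, and a predicate $C$. For a letter $a$, put $a^1=a^2=a$. Let $C_1$ stand for $\neg C$, and $C_2$ for $C$. For $i=1,2$, the set $\Phi_i$ consists of:

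1. $a(x,y)\wedge X^i(y,z)\to A^{3-i}(x,z)$ for each production $A\to aX$, and $X^i(x,y)\wedge a(y,z)\to A^{3-i}(x,z)$ for each production $A\to Xa$;
2. $\neg a(x,y)\vee\neg X^i(y,z)\vee\neg b(z,x)$ for each $(a,X,b)\in\Theta$;
3. $a(x,y)\wedge b(z,y)\to C_i(x,z)$ for all letters $a,b$;
4. $a(y,z)\to C_i(x,y)\vee C_i(x,z)$ for each letter $a$.

Each $\Phi_i$ is a pure set of triangle clauses. Equip $\mathcal A_{\Phi_1}\times\mathcal A_{\Phi_2}$ with identity projections, and let $\mathcal S$ be the set of pairs of boxes.

By Lemma 14, $\mathcal S$ is $\circ\cap$-closed and satisfies (D1). We have ${\Rsh}(r,r')=(r\cap r',r\cap r')$, and $(v,v)$ is satisfiable for every state $v$. So $\mathcal S$ is $\Rsh$-closed and atomizable, and it satisfies (D3).

By Lemma 14 and (K1), $\mathcal S$ is algebraically tractable exactly when every partial assignment on a finite set that is stable for $\Phi_1\cup\Phi_2$ extends to a model of $\Phi_1\cup\Phi_2$. We show that this holds if and only if $\Sigma^+\subseteq L$.

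**Suppose that $\Sigma^+\subseteq L$.** Take a stable assignment. Let $D$ be the directed graph of the pairs on which some letter is true. By the clauses 3, two distinct arcs never have the same head, since $C(x,z)$ would be both true and false.

By the clauses 1 and induction on derivations, if a simple path of $D$ from $x$ to $y$ reads a word of $L(X)$, then $X^1(x,y)$ and $X^2(x,y)$ are true.

Suppose that the undirected graph underlying $D$ has a simple odd cycle. Choose an arc for each of its edges. These arcs have distinct heads, so the cycle is directed. From a suitable vertex it reads a word $awb$, with $(a,X,b)\in\Theta$ and $w\in L(X)$. An instance of a clause 2 then has three false literals, contrary to stability. Therefore $D$ is bipartite.

Make all unassigned letters and nonterminals false. By stability, the clauses 1 to 3 are now satisfied. The clauses 4 say that, for each $x$, the values $C(x,\cdot)$ form a proper two-colouring of $D-x$. By stability, each connected component of $D-x$ is either already properly coloured or entirely uncoloured. Since $D$ is bipartite, we can colour the remaining components. This gives a model.

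**Suppose that some $t\in\Sigma^+$ is not in $L$.** Take a directed cycle reading $\#d(t)$, which has odd length at least $3$, and one additional vertex $o$. For each letter or nonterminal $X$, make $X^i(x,y)$ true exactly when $x$ and $y$ are distinct vertices of the cycle and the simple directed path from $x$ to $y$ reads a word of $L(X)$. Make it false otherwise, and leave $C$ unassigned.

The clauses 1 hold, because when $x,y,z$ are distinct, adding the arc to the path leaves it simple. The clauses 2 hold because no shift of $\#d(t)$ lies in $L'$. Every instance of a clause 3 has a false premise. Every instance of a clause 4 has two unassigned literals.

The assignment is thus stable. It does not extend to a model, since $C(o,\cdot)$ would be a proper two-colouring of an odd cycle. ∎

## 6 Discussion and Conclusion

### 6.1 Limitations

Our positive results still assume completeness and dissociability. The equivalence of Theorem 9 is proved under (L), and Example 11 shows that solvable slices do not suffice once projections are weakened. Only one slice may be arbitrary, and we prove nothing about two slices that are polynomial without being algebraically tractable.

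The subsets in Theorem 15 contain neither the identity nor the universal relation. The slicing theorem permits this, but (L) does not. The theorem also concerns multi-algebras given as input, so it does not rule out a classification for any particular calculus.

### 6.2 Conclusion and Future Work

Minimality enters the slicing theorem because pairs of variables are fixed one at a time. When slices are fixed one at a time, that argument is needed only on triangles, where minimality is automatic. This yields a theorem containing the slicing theorem and, under (L), an exact criterion. Without dissociability, the other hypotheses leave algebraic tractability undecidable.

Two questions remain: whether Theorem 9 extends to higher levels of local consistency, and whether Theorem 15 holds for basic subclasses.

## References

- Baker, B. S., & Book, R. V. (1974). Reversal-bounded multipushdown machines. *Journal of Computer and System Sciences*, 8(3).
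- Bodirsky, M., & Knäuer, S. (2023). Network satisfaction problems solved by $k$-consistency. arXiv:2304.12871.
- Cohen-Solal, Q. (2026a). The largest tractable subclass of multi-scale Allen temporal reasoning. arXiv:2611.24498.
- Cohen-Solal, Q. (2026b). Tractable fragments of topological temporal sequences of constant-size moving regions. arXiv:2612.23274.
- Cohen-Solal, Q. (2026c). Tractability of multi-scale mereological relations. arXiv:2612.23278.
- Cohen-Solal, Q., Bouzid, M., & Niveau, A. (2017). Checking the consistency of combined qualitative constraint networks. *AAAI*, 1084–1090.
- Cohen-Solal, Q., Bouzid, M., & Niveau, A. (2026). Deciding the satisfiability of combined qualitative constraint networks. arXiv:2602.08848.
- Freuder, E. C. (1982). A sufficient condition for backtrack-free search. *Journal of the ACM*, 29(1).
- Gerevini, A., & Renz, J. (2002). Combining topological and size information for spatial reasoning. *Artificial Intelligence*, 137.
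- Li, S., & Cohn, A. G. (2012). Reasoning with topological and directional spatial information. *Computational Intelligence*, 28(4).
- Long, Z., & Li, S. (2015). On distributive subalgebras of qualitative spatial and temporal calculi. arXiv:1506.00337.
- Shmueli, O. (1993). Equivalence of Datalog queries is undecidable. *Journal of Logic Programming*, 15(3).
- Vilain, M., Kautz, H., & van Beek, P. (1989). Constraint propagation algorithms for temporal reasoning: A revised report. In *Readings in Qualitative Reasoning about Physical Systems*.
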